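\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\bc}{\mathbf c}
\newcommand{\bp}{\mathbf p}
\newcommand{\bP}{\mathbf P}
\newcommand{\V}{\mathcal V}
\newcommand{\Os}{\mathcal O_*}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf 1}

\title{Quasi-Bayes meets Rough Vines:\\
Exact Minimax Rates for Simplified Vine Copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Quasi-Bayesian Vine of Huk, Zhang, Steel and Dutta joins recursive
marginal predictives with a simplified vine copula. Its convergence theorem,
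like that of Nagler and Czado before it, says that the copula is estimated
pointwise at a bivariate rate in any dimension $d$. Both theorems require
differentiable pair copulas and high-level conditions on the estimators. We
determine the exact pointwise minimax rate for every regular vine, every
$d\ge3$ and every H\"older smoothness $s>0$ of positive pair copulas. It is
attained, with no logarithmic loss, by an explicit estimator that allows
arbitrary continuous marginals and needs no condition at the boundary of the
unit square. The bivariate rate $n^{-s/(2s+2)}$ persists below
differentiability, down to a sharp threshold $s_d<1$. Two further regimes lie
below this threshold. For each fixed $s<1$ the optimal exponent decays
exponentially in $d$, so the rate is the same in all dimensions if and only if
$s\ge1$. For bounded pair copulas we also find the exact Kullback--Leibler
rate of the joint predictive density when the vine structure is unknown.
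\end{abstract}

\section{Introduction}

Joint densities that can be evaluated explicitly are needed throughout
probabilistic modelling, and they are hard to learn. A density on
$\mathbb R^d$ with smoothness $s$ can in general be estimated only at the rate
$n^{-s/(2s+d)}$ \cite{stone80}. Simplified vine copulas \cite{bedford,czado}
offer a way out by building the dependence from $d(d-1)/2$ bivariate
functions. Nagler and Czado \cite{nagler} showed, under conditions on the
component estimators, that such a density can be estimated at a bivariate rate.

Quasi-Bayesian methods \cite{hahn,fong} obtain predictive densities by
recursion, without sampling from a posterior. Huk et al.\ \cite{huk} combined
the two ideas in the Quasi-Bayesian Vine (QB-Vine). Their Theorem 3.3 bounds
the pointwise error of the fitted copula by $\mathcal O_p(n^{-r})$, where
$n^{-r}$ is the rate of the pair-copula estimator, and $r=1/3$ for their
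kernel estimator. The theorem assumes a known vine and continuously
differentiable pair copulas. Its proof also uses a root-$n$ rate for the
marginal predictives and stability of the pair-copula estimator under errors
in its inputs. Neither paper determines how much smoothness is needed for a
dimension-free rate, or what can be achieved with less.

We answer both questions. The pointwise minimax rate is $n^{-r}$, where
\begin{equation}\label{eq:r}
r=r(s,d)=
\begin{cases}
\dfrac{s}{2s+2}, & s\ge s_d,\\[2mm]
\dfrac{s^{d-1}}{2s+1}, & \tfrac12\le s\le s_d,\\[2mm]
\Bigl(2s^{-1}+\sum_{i=2}^{d-1}s^{-i}\Bigr)^{-1}, & 0<s\le\tfrac12,
\end{cases}
\end{equation}
and $s_d$ is the unique root in $(\frac12,1)$ of $s^{d-2}(2s+2)=2s+1$. Our
\textbf{main contributions} are these.
\begin{itemize}
\item We replace the kernel pair copulas of the QB-Vine by local ratio fits,
and prove the rate \eqref{eq:r} in every moment and for every $s>0$
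(Theorem~\ref{thm:upper}). All assumptions concern the data distribution, and
the pair copulas may be unbounded.
\item We prove that no estimator does better, on any regular vine
(Theorem~\ref{thm:lower}).
\item For the joint predictive density we prove an oracle inequality that
needs neither a known vine nor the simplifying assumption, and show that its
rate is optimal (Theorem~\ref{thm:kl}).
\end{itemize}

Section~\ref{sec:background} recalls the QB-Vine. Section~\ref{sec:main}
defines our estimator and states the results. Section~\ref{sec:related}
reviews related work, Section~\ref{sec:examples} gives examples, and
Section~\ref{sec:discussion} discusses limitations. The proofs are in the
appendices.

\section{Quasi-Bayesian prediction with vines}\label{sec:background}

\paragraph{Notation.}
We observe $n$ i.i.d.\ copies of $X\sim\bP$ on $\mathbb R^d$, $d\ge3$. The
marginal distribution functions (cdfs) $P_1,\dots,P_d$ are continuous, and
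$U=(P_1(X_1),\dots,P_d(X_d))$ has density $\bc$. For a point $x$ put
$u=(P_1(x_1),\dots,P_d(x_d))$. As in \cite{huk}, the marginals are applied
implicitly, so $\bc(x)$ means $\bc(u)$, and likewise for other functions of
$u$. We write $|\cdot|$ for the maximum norm and
\[
I_\tau=[\tau,1-\tau],\qquad \sigma=\min(s,1),\qquad t=1/s .
\]
The $s$-H\"older norm of a function on a cube is the largest of the supremum
norms of its derivatives of orders $0,\dots,l=\lceil s\rceil-1$ and the
$(s-l)$-H\"older constants of those of order $l$.

\paragraph{Simplified vine copulas.}
A regular vine $\V$ consists of trees with edge sets $E_1,\dots,E_{d-1}$. An
edge $e\in E_m$ has a conditioned set $\{j_e,k_e\}$, a conditioning set $D_e$
of size $m-1$, and a variable set $A_e=D_e\cup\{j_e,k_e\}$. Let $F_{j|D}$ be
the conditional cdf of $U_j$ given $U_D$, and put
$\xi_e=(F_{j_e|D_e},F_{k_e|D_e})$. The copula is \emph{simplified} along $\V$
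if $\xi_e(U)$ is independent of $U_{D_e}$ for every $e$. The density $c_e$ of
$\xi_e(U)$ is then called a pair copula, and
\begin{equation}\label{eq:vine}
\bc=\prod_e c_e(\xi_e).
\end{equation}
The two \emph{$h$-functions} of $c_e$ are $\int_0^pc_e(w,v)\,dw$ and
$\int_0^pc_e(v,w)\,dw$. We require them to be cdfs in $p$ for every
$v\in(0,1)$. If $\{j,k\}=\{j_e,k_e\}$ and $D=D_e$, the appropriate one
satisfies
\begin{equation}\label{eq:rec}
F_{j|D\cup k}=h_{j|k}(F_{j|D}\mid F_{k|D}).
\end{equation}
We call the marginals and the functions generated by \eqref{eq:rec} the
\emph{vine cdfs}. The \emph{level} of $F_{j|D}$ is $|D|$. The density of
$U_{A_e}$ is
\begin{equation}\label{eq:g}
g_e\cdot c_e(\xi_e),\qquad\text{where}\quad
g_e=\prod_{f:\,A_f\subsetneq A_e}c_f(\xi_f).
\end{equation}
Every vine cdf $F_{j|D}$ of level $m\ge1$ has a \emph{chain ordering}
$a_0=j$, $D=\{a_1,\dots,a_m\}$: for each $0\le i<m$, some edge has conditioned
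set $\{a_i,a_{i+1}\}$ and conditioning set $\{a_{i+2},\dots,a_m\}$. See
Appendix~\ref{app:vines}.

\paragraph{The QB-Vine.}
The marginals are fitted by the recursive Bayesian predictive (R-BP) of
\cite{hahn},
\[
P_j^{(n)}(x_j)=(1-\alpha_n)P_j^{(n-1)}(x_j)
+\alpha_nH_\rho\bigl(P_j^{(n-1)}(x_j),P_j^{(n-1)}(X_j^n)\bigr),
\]
where $H_\rho$ is the $h$-function of a Gaussian copula and
$\alpha_n\in(0,1)$. A vine $\bc^{(n)}$ is fitted to the transformed data, and
the joint predictive is $\bc^{(n)}\prod_jp_j^{(n)}$. The root-$n$ rate for the
marginals in \cite{huk} rests on an inequality of \cite{fong} for data drawn
sequentially from the predictives. We work with i.i.d.\ data throughout, and
$\bc$ takes the place of the limit $\bc^{(\infty)}$ in \cite{huk}.

\section{Ratio vine estimation}\label{sec:main}

An error in the inputs of a kernel density estimator distorts the density of
those inputs. This is serious for rough pair copulas, where the error can be
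as large as the bandwidth. By \eqref{eq:g}, however, $c_e(\xi_e)$ is a ratio
of two densities. We estimate it by comparing the observed mass of a window
with the mass that $g_e$ gives to the same window, so that the distortion
cancels.

\paragraph{Choice of hyperparameters.}
The estimator takes the smoothness $s$ and a trimming level
$\eta\in(0,\frac12)$. Put $\eta_m=(m+1)\eta/d$ and, for $0\le m\le d-2$,
\[
\delta_m=
\begin{cases}
n^{-s\sigma^{m-1}/(2s+1)}, & s\ge\frac12,\\
n^{-1/(2+\sum_{i=1}^m t^i)}, & s<\frac12 .
\end{cases}
\]
With $\epsilon=n^{-r}$, these choices give
\begin{equation}\label{eq:tuning}
n^{-1/2}\le\delta_0\le\dots\le\delta_{d-2},\qquad
\epsilon=\max\bigl(n^{-s/(2s+2)},\,\delta_{d-2}^{\,\sigma}\bigr).
\end{equation}
For $z$ in $\mathbb R$ or $\mathbb R^2$, let $K(z)=(1+|z|)^{-2s-3}$, and let
$\psi(z)$ be the vector of monomials of degree less than $s$, starting with
$1$. We write $[\,\cdot\,]_1$ for the first entry of a vector and read the
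inverse of a singular matrix as zero.

\paragraph{Marginals and data splitting.}
Form $d^2$ disjoint blocks of $N=\lfloor n/d^2\rfloor$ observations. The first
block gives empirical cdfs $\hat F_1,\dots,\hat F_d$. Each tree receives $d+1$
blocks of its own. One of them is denoted $X^1,\dots,X^N$. The other $d$
supply one coordinate each to a sample $Z^1,\dots,Z^N$ from the product of the
marginals. In tree $m$, let $T_A(y)$ be the indicator that
$\hat F_i(y_i)\in I_{\eta_m-\eta/(2d)}$ for all $i\in A$.

\paragraph{Conditional distributions.}
Suppose first that $s\ge\frac12$. For an edge in tree $m\le d-2$, with
$j,k,D$ as in \eqref{eq:rec}, put
$z_i=(\hat F_{k|D}(X^i)-v)/\delta_m^{t}$ and
\begin{equation}\label{eq:hfit}
\tilde h(p\mid v)=\Bigl[\Bigl(\sum_iT_{D\cup k}(X^i)\,(K\psi\psi^\top)(z_i)\Bigr)^{-1}
\sum_iT_{D\cup k}(X^i)\,(K\psi)(z_i)\,\one\{\hat F_{j|D}(X^i)\le p\}\Bigr]_1 .
\end{equation}
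Let $\hat h(p\mid v)$ be the supremum of $\tilde h(\cdot\mid v)$ over
$[\frac12,p]$ if $p\ge\frac12$, and its infimum over $[p,\frac12]$ otherwise,
clipped to $[0,1]$. Set
$\hat F_{j|D\cup k}=\hat h(\hat F_{j|D}\mid\hat F_{k|D})$. By induction this
is non-decreasing in $x_j$.

For $s<\frac12$ we estimate each vine cdf directly. Let $F_{j|D}$ have level
$m\in\{1,\dots,d-2\}$ and chain ordering $a_0,\dots,a_m$. Among the
observations $X^i$ of tree $m$ that satisfy
\begin{equation}\label{eq:window}
|\hat F_{a_l}(X^i_{a_l})-\hat F_{a_l}(x_{a_l})|\le\delta_m^{\,t^l},
\qquad l=1,\dots,m,
\end{equation}
let $\hat F_{j|D}(x)$ be the proportion with $X^i_j\le x_j$, or zero if there
are none.

\paragraph{Pair copulas as ratios.}
For $e\in E_m$, the lower trees give plug-in estimates $\hat\xi_e$ and
$\hat g_e$. With $z(y)=(\hat\xi_e(y)-\zeta)/\epsilon^{t}$, let
$\hat c_e(\zeta)$ be
\begin{equation}\label{eq:cfit}
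\Bigl[\Bigl(\sum_iT_{A_e}(Z^i)\,\hat g_e(Z^i)\,(K\psi\psi^\top)(z(Z^i))\Bigr)^{-1}
\sum_iT_{A_e}(X^i)\,(K\psi)(z(X^i))\Bigr]_1
\end{equation}
clipped to $[1/n,n]$. The \emph{ratio vine} is
$\bc^{(n)}=\prod_e\hat c_e(\hat\xi_e)$. For fixed $d$ and $s$ it is fitted in
$\mathcal O(n^2)$ operations.

The value $\bc^{(n)}(x)$ depends only on the coordinatewise order of $x$ and
the observations. R-BP marginals are strictly increasing when $P_j^{(0)}$ is,
so transforming by them first leaves $\bc^{(n)}(x)$ unchanged. The next
results therefore hold for a QB-Vine with this copula, for any $\rho$ and
however slowly its marginals converge.

\paragraph{Approximation error of the ratio vine.}

\begin{definition}\label{def:class}
Let $L$ be a function on $(0,\frac12)$ with $L(\tau)\ge2/\tau$. The class
$\mathcal M(\V,s,L)$ consists of the distributions with continuous marginals
and copula \eqref{eq:vine} such that, for every $e$ and $\tau$, the following
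hold on $I_\tau^2$:
(i) $c_e\ge1/L(\tau)$;
(ii) $c_e$ and both $h$-functions have $s$-H\"older norm at most $L(\tau)$;
(iii) both inverses $h^{-1}(p\mid v)$ take values in $I_{1/L(\tau)}$.
\end{definition}

The function $L$ may grow arbitrarily fast as $\tau\to0$, and the estimator
does not use it. A simplified vine belongs to such a class as soon as its pair
copulas are positive and they and their $h$-functions are locally $s$-H\"older
on the open square. Condition (iii) then follows from continuity of the
inverses.

\begin{lemma}[Convergence of the vine cdfs]\label{lem:cdf}
Let $\bP\in\mathcal M(\V,s,L)$ and $q\ge1$. For every vine cdf of level
$m\le d-2$ and every $x$ with $u\in I_{\eta_m}^d$,
\[
\bigl(\E|\hat F_{j|D}(x)-F_{j|D}(x)|^q\bigr)^{1/q}\le C\delta_m,
\]
where $C$ depends only on $d,s,L,\eta,q$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:cdf}.\end{proof}

\begin{theorem}[Convergence of the ratio vine]\label{thm:upper}
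Let $\V$ be any regular vine on $d\ge3$ variables, $s>0$ and $q\ge1$. There is
$C=C(d,s,L,\eta,q)$ such that, for all $n\ge d^2$, all
$\bP\in\mathcal M(\V,s,L)$ and all $x$ with $u\in I_\eta^d$,
\[
\bigl(\E|\bc^{(n)}(x)-\bc(x)|^q\bigr)^{1/q}\le C\,n^{-r(s,d)} .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

\begin{theorem}[Optimality]\label{thm:lower}
For all $\V,s,L$ and $x\in(0,1)^d$ there is $\kappa>0$ such that, for all
large $n$ and every estimator $\tilde c$,
\[
\sup_{\bP}\ \Prob\bigl(|\tilde c-\bc(x)|\ge\kappa\,n^{-r(s,d)}\bigr)\ge\tfrac14 .
\]
The supremum is over the members of $\mathcal M(\V,s,L)$ with uniform marginals
and all pair copulas between $\frac12$ and $\frac32$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

The three regimes arise as follows. An $h$-function of the first tree is
learned with error $n^{-s/(2s+1)}$. When $s<1$, each of the $d-2$ later trees
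can raise this error to the power $s$. The result exceeds the bivariate error
exactly when $s<s_d$. When $s<\frac12$, the amplified error is easier to
detect in the later trees than in the first. The windows \eqref{eq:window} use
this information, and for $d\ge4$ they improve on the exponent
$s^{d-1}/(2s+1)$.

For a fixed distribution, both $\eta$ and the vine can be chosen from the data.

\begin{corollary}[Unknown vine]\label{cor:select}
Suppose that $\bP$ is simplified along at least one regular vine, and lies in
some $\mathcal M(\V,s,L)$ for each such vine $\V$. There are data-driven
choices of $\V$ and $\eta$ for which
$|\bc^{(n)}(x)-\bc(x)|=\mathcal O_p(n^{-r(s,d)})$ at every $x$ with
$u\in(0,1)^d$.
\end{corollary}
\begin{proof}See Appendix~\ref{app:select}.\end{proof}

\paragraph{Approximation error of the joint predictive.}
Predictives are compared in \cite{huk} by their log score, whose expected
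excess is the Kullback--Leibler divergence. For this global loss we assume
regularity up to the boundary. Fix $M\ge2$. Let $\mathcal F_\V$ be the set of
densities on $[0,1]^d$, simplified along $\V$, whose marginal densities and
pair copulas are at least $1/M$ and have $s$-H\"older norm at most $M$ on
$[0,1]$ and $[0,1]^2$. Put $\mathcal F=\bigcup_\V\mathcal F_\V$ and
\[
\bar r=\min\Bigl\{\frac{s}{2s+2},\ \frac{s^{d-1}}{2s^{d-1}+1}\Bigr\}.
\]

\begin{theorem}[Optimal joint prediction]\label{thm:kl}
There are $C,\kappa>0$, depending only on $d,s,M$, with these properties.
\begin{enumerate}
\item[(a)] An average $\bar\bp^{(n)}$ of Bayesian predictive densities, under
a prior depending only on $n,d,s,M$, satisfies, for data from any density
$\bp$ on $[0,1]^d$,
\[
\sqrt{\E\,\KL(\bp,\bar\bp^{(n)})}\le
\inf_{\mathbf f\in\mathcal F}\sqrt{\KL(\bp,\mathbf f)}+Cn^{-\bar r}.
\]
\item[(b)] For every $\V$, all large $n$ and every density estimator
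$\tilde\bp$,
\[
\sup_{\bp\in\mathcal F_\V}\E\|\tilde\bp-\bp\|_1\ge\kappa n^{-\bar r}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:kl}.\end{proof}

By Pinsker's inequality, the minimax rate is $n^{-\bar r}$ in total variation
and $n^{-2\bar r}$ in Kullback--Leibler divergence, whether or not the vine is
known. For $s<s_d$ we have $\bar r>r$, so the pointwise and global rates
differ by a power of $n$.

\section{Related Work}\label{sec:related}

The closest results are Theorem~1 of \cite{nagler} and its adaptation in
\cite{huk}; see also the survey \cite{survey}. The exponent $s/(2s+2)$ for $s$
times differentiable pair copulas appears in \cite{nagler}. The assumptions
behind it are checked there for $s=2$, with bounded derivatives on the normal
scale. In the differentiable range, what we add is a uniform moment bound from
interior conditions alone. To our knowledge, the results for $s<1$ are new.
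Bos and Schmidt-Hieber \cite{bos} give integrated rates for neural estimators
of vines in which only the first tree carries dependence. Gauss and Nagler
\cite{gauss} study the propagation of errors in parametric vines of growing
dimension.

It is well known that H\"older exponents below one multiply under composition,
and that this affects minimax rates \cite{juditsky,baraud,schmidt}. A
polynomial gap between uniform and integrated rates for composite functions is
observed in \cite{juditsky}. Those lower bounds do not transfer to vines,
where each inner function is the integral of a factor of the density and is
therefore visible in the data.

Our estimator combines several known ideas: local polynomial fitting
\cite{stone80}, regression on generated covariates \cite{mammen},
multiplicative correction of a pilot density \cite{hjort}, and least-squares
estimation of density ratios \cite{kanamori}. Copulas are learned as ratios
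against independent samples in \cite{ratio}, and fitted vines are calibrated
by noise contrastive estimation in \cite{kraus}. Corollary~\ref{cor:select}
uses the independence form of the simplifying assumption, as do
\cite{spanhel,kurz}. The predictive in Theorem~\ref{thm:kl} is the
construction of Yang and Barron \cite{yang}; our part is the entropy bound and
the matching lower bound. The lower bounds use the methods of Le Cam and
Assouad \cite{tsybakov}.

\section{Examples}\label{sec:examples}

\paragraph{Standard families.}
The Gaussian, Student, Frank, Gumbel and positively dependent Clayton copulas
have positive densities. These densities and their $h$-functions are
infinitely differentiable on the open square. Theorem~\ref{thm:upper} applies
with every $s$ to vines built from them, although most are unbounded. The
ratio vine can thus be tuned to any exponent below $1/2$, against the $1/3$ of
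\cite{huk}.

\paragraph{Rough pair copulas.}
Table~\ref{tab} evaluates \eqref{eq:r}. In dimension $64$, that of the image
data in \cite{huk}, lowering $s$ from $1$ to $0.9$ divides the optimal
exponent by more than $500$.

\begin{table}[h]
\centering
\caption{The threshold $s_d$ and the minimax exponent $r(s,d)$.}\label{tab}
\begin{tabular}{rccccc}
\toprule
$d$ & $s_d$ & $s=2$ & $s=1$ & $s=0.9$ & $s=1/2$\\
\midrule
3 & 0.707 & 1/3 & 1/4 & 0.237 & $2^{-3}$\\
4 & 0.855 & 1/3 & 1/4 & 0.237 & $2^{-4}$\\
10 & 0.964 & 1/3 & 1/4 & 0.138 & $2^{-10}$\\
64 & 0.995 & 1/3 & 1/4 & 0.00047 & $2^{-64}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}\label{sec:discussion}

We have found the optimal rate for the copula of a QB-Vine at every smoothness
level, together with an estimator that attains it. The rate does not depend on
the shape of the vine. It is free of the dimension for Lipschitz pair copulas
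and for no smaller H\"older exponent.

There are limits to these results. The dimension is fixed and the constants
depend on it. The smoothness is known, and we assume positivity, which is not
among the stated assumptions of \cite{huk}. Theorem~\ref{thm:upper} concerns
the ratio vine, which need not integrate to one, and makes no claim about the
kernel estimator of \cite{huk}. Like the theorem it improves, it gives no rate
for the R-BP marginal densities. Finally, the prior in Theorem~\ref{thm:kl}
has too many atoms for practical use. It would be useful to reach its rate
with a fast recursion.

\appendix

\section{Vine copulas}\label{app:vines}

We use the following standard facts \cite{bedford,czado}. An edge $e\in E_m$
joins two nodes, its \emph{children}, with variable sets $D_e\cup j_e$ and
$D_e\cup k_e$. For $m\ge2$ these are edges in $E_{m-1}$ whose conditioned sets
contain $j_e$ and $k_e$ respectively. Hence the conditioning set of every
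descendant of $e$ is contained in $D_e$. The density of $U_{A_e}$ is the
product of the factors $c_f(\xi_f)$ over $e$ and its descendant edges.

To get the chain ordering of $F_{j|D}$, start at the edge that generates it.
Let $a_1$ be the partner of $a_0=j$ in its conditioned set. Pass to the child
that omits $a_0$, let $a_2$ be the partner of $a_1$ there, and continue.

\begin{lemma}\label{lem:nest}
If $A_f\subseteq A_e$, then $f$ is $e$ or a descendant of $e$. In particular
$D_f\subseteq D_e$.
\end{lemma}
\begin{proof}
If a pair of indices in $A_e$ is not the conditioned set of $e$, then one
child of $e$ contains the pair. Descending in this way, we reach an edge whose
conditioned set is that pair. Starting from the top edge, we see that all
$\binom d2$ pairs occur. There are $\binom d2$ edges, so each pair occurs
once. Now descend from $e$ with the conditioned set of $f$.
\end{proof}

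In the next two lemmas $\bP\in\mathcal M(\V,s,L)$, and constants are uniform
over this class.

\begin{lemma}\label{lem:reg}
Fix $\tau\in(0,\frac12)$. On $I_\tau^d$ the vine cdfs are equicontinuous and
take values in $I_{1/C}$, while the factors $c_e(\xi_e)$ and the derivatives
$\partial F_{j|D}/\partial u_j$ lie in $[1/C,C]$. For each
$\beta\in(0,\frac12)$ there is $\tau'>0$ such that $u_D\in I_\tau^D$ and
$F_{j|D}(u)\in I_\beta$ imply $u_j\in I_{\tau'}$.
\end{lemma}
\begin{proof}
On $I_\tau^2$, condition (i) of Definition~\ref{def:class} gives
$\min(h,1-h)\ge\tau/(2L(\tau/2))$. The first sentence follows from this,
(i), (ii) and \eqref{eq:rec} by induction on the level, because
$\partial h/\partial p$ is the pair copula. The second follows by induction
from (iii) and $F_{j|D}=h^{-1}(F_{j|D\cup k}\mid F_{k|D})$.
\end{proof}

\begin{lemma}[Anisotropic smoothness]\label{lem:aniso}
Let $s\le1$, and let the vine cdf $F_{j|D}$ have chain ordering
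$a_0,\dots,a_m$. For $u,u'\in I_\tau^d$,
\[
|F_{j|D}(u)-F_{j|D}(u')|\le C\sum_{i=0}^m|u_{a_i}-u'_{a_i}|^{s^i}.
\]
\end{lemma}
\begin{proof}
Put $S_l=\sum_{i\ge l}|u_{a_i}-u'_{a_i}|^{s^{i-l}}$, so that
$S_{l+1}^s\le S_l$. We claim that a vine cdf $F_{j'|D'}$ with
\[
j'\in\{a_l,\dots,a_m\},\qquad D'\subseteq\{a_{l+1},\dots,a_m\}
\]
changes by at most $CS_l$ between $u$ and $u'$. The lemma follows with $l=0$.

We use induction on $|D'|$, for all $l$ together. The claim is clear for
$D'=\emptyset$. Otherwise $F_{j'|D'}=h(F_{j'|D_f}\mid F_{k'|D_f})$, where
$k'\in D'$ and $A_f=D'\cup j'$. The chain edge with variable set
$\{a_l,\dots,a_m\}$ has conditioning set $\{a_{l+2},\dots,a_m\}$, and this set
contains $D_f$ by Lemma~\ref{lem:nest}. So the first argument of $h$ changes
by at most $CS_l$, and the second by at most $CS_{l+1}$. On compact squares
$h$ is Lipschitz in its first argument and $s$-H\"older in its second. The
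total change is at most $C(S_l+S_{l+1}^s)\le2CS_l$.
\end{proof}

\section{Local fits on estimated covariates}\label{app:local}

Write $W=\Os(\alpha)$ if, for each $q\ge1$, $(\E|W|^q)^{1/q}\le C_q\alpha$ for
all large $n$, uniformly over the distributions and evaluation points under
consideration. The order $\alpha$ is deterministic. Such bounds can be
multiplied, by H\"older's inequality, and integrated against deterministic
weights, by Minkowski's inequality. An event is \emph{negligible} if its
probability is $\mathcal O(n^{-q})$ for every $q$, with the same uniformity.
If $W=\Os(n^{-\kappa})$ with $\kappa>0$, then $\{|W|>1/C\}$ is negligible.

Let $\nu\in\{1,2\}$, and let $b$ be a fixed negative power of $n$ with
$nb^{\nu+2s}\ge1$. Let $Y^1,\dots,Y^N$ be i.i.d.\ with law $\mu$ and
independent of a $\sigma$-field $\mathcal G$. Fix sets $B'\subseteq B$, a
compact cube $J\subset(0,1)^\nu$, a map $\xi:B\to J$ and a point $\xi_0\in J$.
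Let $\hat\xi(\cdot)$, $\hat\xi_0$ and $w(\cdot)\ge0$ be $\mathcal G$-measurable,
with $w=0$ outside $B$. Assume:
\begin{itemize}
\item \textbf{L1:} The image under $\xi$ of $\mu|_B$ has density at most $C$.
The image of $\mu|_{B'}$ has density at least $1/C$ within distance $1/C$ of
$\xi_0$.
\item \textbf{L2:} $|\hat\xi(y)-\xi(y)|+|\hat\xi_0-\xi_0|=\Os(b^{s/\sigma})$
for $y\in B$.
\item \textbf{L3:} $w=\Os(1)$ on $B$, and $1/w=\Os(1)$ on $B'$.
\end{itemize}
Put $z=z(y)=(\hat\xi(y)-\hat\xi_0)/b$ and $\langle z\rangle=1+|z|$. For
$s\le1$, L2 allows errors as large as the bandwidth. The polynomial tails of
$K$ let us handle these without a logarithmic loss.

\begin{lemma}\label{lem:local}
\begin{enumerate}
\item[(a)] Let $\phi$ be a $\mathcal G$-measurable function that vanishes
outside $B$, with $\langle z\rangle^3\phi=\Os(\alpha)$ on $B$. Then
\[
\frac1{b^\nu}\int|\phi|\,d\mu=\Os(\alpha),\qquad
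\frac1{Nb^\nu}\sum_i\phi(Y^i)-\frac1{b^\nu}\int\phi\,d\mu=\Os(\alpha b^s).
\]
\item[(b)] Outside a negligible event, the matrix
$G=(Nb^\nu)^{-1}\sum_iw(Y^i)(K\psi\psi^\top)(z(Y^i))$ is invertible and
$\|G^{-1}\|=\Os(1)$.
\item[(c)] For each $f$ with $s$-H\"older norm at most $C$ on $J$ there is a
deterministic, uniformly bounded vector $\theta_f$ with
$[\theta_f]_1=f(\xi_0)$, such that on $B$
\[
\sup_f|f(\xi)-\theta_f^\top\psi(z)|=\langle z\rangle^s\,\Os(b^s).
\]
\end{enumerate}
Only (b) uses L3.
\end{lemma}
\begin{proof}
Put $z^*=(\xi-\xi_0)/b$ and $R=|z-z^*|$. By L2, $R=\Os(1)$, and
$R=\Os(b^{s-1})$ if $s>1$. The ratio of $\langle z\rangle$ to
$\langle z^*\rangle$ lies between $(1+R)^{-1}$ and $1+R$.

(a) We have $|\phi|\le\langle z^*\rangle^{-3}\Os(\alpha)$, and
$\int_B\langle z^*\rangle^{-3}d\mu\le Cb^\nu$ by L1. This proves the first
bound. Applied to $|\phi|^q$, it gives $\int|\phi|^qd\mu=\Os(\alpha^qb^\nu)$.
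For $q\ge2$, Rosenthal's inequality \cite{rosenthal}, conditionally on
$\mathcal G$, yields
\[
\E\Bigl|\sum_i\phi(Y^i)-N\!\int\phi\,d\mu\Bigr|^q
\le C_q\,\E\Bigl[\Bigl(N\!\int\phi^2d\mu\Bigr)^{q/2}+N\!\int|\phi|^qd\mu\Bigr]
\le C_q'\alpha^q(Nb^\nu)^{q/2}.
\]
The second bound follows since $(Nb^\nu)^{-1/2}\le Cb^s$.

(b) Let $\bar G=\E(G\mid\mathcal G)$. Since
$K|\psi|^2\le\langle z\rangle^{-3}$, part (a) gives $\|G-\bar G\|=\Os(b^s)$.
Let $B''=\{y\in B':|z^*|\le1\}$, a deterministic set of measure at most
$Cb^\nu$. For a unit vector $\theta$, the Cauchy--Schwarz inequality gives
\[
\Bigl(b^{-\nu}\!\int_{B''}|\theta^\top\psi(z)|\,d\mu\Bigr)^2
\le\Lambda\,\theta^\top\bar G\theta,\qquad
\Lambda=b^{-\nu}\!\int_{B''}\frac{d\mu}{wK(z)}=\Os(1).
\]
By L1 and the linear independence of monomials,
\[
b^{-\nu}\!\int_{B''}|\theta^\top\psi(z^*)|\,d\mu
\ge C^{-1}\!\int_{[-1,1]^\nu}|\theta^\top\psi|\ge 2\kappa
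\]
for some $\kappa>0$ not depending on $\theta$. Replacing $z^*$ by $z$ changes
nothing if $s\le1$, because then $\psi=1$. If $s>1$, it changes the left side
by at most $Cb^{-\nu}\int_{B''}R(1+R)^sd\mu=\Os(b^{s-1})$, for all $\theta$ at
once. So outside a negligible event the smallest eigenvalue of $\bar G$ is at
least $\kappa^2/\Lambda$. The event $\{\Lambda\|G-\bar G\|>\kappa^2/2\}$ is
also negligible. Outside both, $\|G^{-1}\|\le2\Lambda/\kappa^2$.

(c) Let $\theta_f^\top\psi(\cdot)$ be the Taylor polynomial of $f$ at $\xi_0$,
evaluated at $\xi_0+b\,\cdot$. Then
$|f(\xi)-\theta_f^\top\psi(z^*)|\le Cb^s|z^*|^s$. If $s\le1$ the polynomial is
constant, and we are done. If $s>1$, its non-constant coefficients are
$\mathcal O(b)$. Replacing $z^*$ by $z$ then costs at most
$CbR(1+R)^s\langle z\rangle^s$, and $bR=\Os(b^s)$.
\end{proof}

We also need a bound for weighted empirical processes (cf.\ \cite{marcus}).
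For independent real variables $V_i$, constants $\omega_i$ and $q\ge2$,
\begin{equation}\label{eq:wep}
\E\sup_p\Bigl|\sum_i\omega_i\bigl(\one\{V_i\le p\}-\Prob(V_i\le p)\bigr)\Bigr|^q
\le C_q\Bigl(\sum_i\omega_i^2\Bigr)^{q/2}.
\end{equation}
To see this, symmetrise with random signs, condition on the $V_i$ and sort
them. The supremum is then at most the largest absolute partial sum of
independent terms $\pm\omega_i$. Doob's and Khintchine's inequalities give
\eqref{eq:wep}.

\section{Proofs}

\subsection{Lemma~\ref{lem:cdf}}\label{app:cdf}

\paragraph{Reductions.}
The estimator uses only order relations, and these are almost surely preserved
by the maps $P_j$. So we may take the marginals to be uniform, with $x=u$. Let
$\mathcal A$ be the event that $|\hat F_j(y)-y|\le\eta/(4d)$ for all $j$ and
$y\in[0,1]$. The Dvoretzky--Kiefer--Wolfowitz inequality \cite{massart},
$\Prob(\sup_y|\hat F_j(y)-y|>\lambda)\le2e^{-2N\lambda^2}$, shows that
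$\mathcal A^c$ is negligible. All our estimators are bounded by powers of $n$,
so here and in Appendix~\ref{app:upper} we may work conditionally on
$\mathcal A$. This affects only the first block, and
$\sup_y|\hat F_j(y)-y|=\Os(n^{-1/2})$ still holds.

\paragraph{The design in tree $m$.}
Let $\mathcal G$ be generated by the first block and the blocks of the lower
trees. For $u\in I_{\eta_m}^d$ and a set $A$ of coordinates, let
$B=I_{\eta_{m-1}}^A$, and let $B'$ be the cube of half-width $\eta/(4d)$ around
$u_A$. On $\mathcal A$ we have $\one_{B'}\le T_A\le\one_B$.

We will take $(A,\xi)=(D\cup k,F_{k|D})$ or $(A,\xi)=(A_e,\xi_e)$, where
$D=D_e$, with $\xi_0=\xi(u)$ and $\hat\xi_0=\hat\xi(u)$. The measure $\mu$ will
be the law of $U_A$ or the uniform law. In each case L1 holds. Indeed, by
Lemma~\ref{lem:reg} the density of $\mu$ is in $[1/C,C]$ on $B$. For fixed
$y_D$, each component of $\xi$ is a function of its own remaining coordinate,
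with derivative in $[1/C,C]$. By equicontinuity, the image of the
$y_D$-section of $B'$ contains a fixed neighbourhood of $\xi_0$ whenever $y_D$
is in a fixed neighbourhood of $u_D$. Integrating over $y_D$ gives both bounds
in L1.

\paragraph{Part 1: The case $s\ge\frac12$.}
We prove by induction on the level $m$ that, for each fixed $\tau$,
\begin{equation}\label{eq:ind}
\mathcal E^\tau_{j|D}(u_D):=\sup_{u_j\in I_\tau}|\hat F_{j|D}(u)-F_{j|D}(u)|
=\Os(\delta_m),\qquad u_D\in I_{\eta_m}^D,\quad |D|=m .
\end{equation}
Level $0$ holds because $n^{-1/2}\le\delta_0$. Now take an edge of tree $m$,
so that $|D|=m-1$, and consider $F_{j|D\cup k}$. Fix $\tau$ and
$u_{D\cup k}\in I_{\eta_m}^{D\cup k}$. Write $h=h_{j|k}$, $v=F_{k|D}(u)$ and
$\hat v=\hat F_{k|D}(u)$. By Lemma~\ref{lem:reg} there is $\beta>0$ with
$F_{j|D}(u)\in I_{2\beta}$ for all $u_j\in I_\tau$.

We apply Lemma~\ref{lem:local} with $\nu=1$, $Y^i=X^i_{D\cup k}$,
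$\xi=F_{k|D}$, $w=T_{D\cup k}$ and $b=\delta_m^t$. Here $nb^{1+2s}\ge1$ and
$b^{s/\sigma}=\delta_{m-1}$, so L2 follows from the induction hypothesis.
Outside a negligible event determined by $\mathcal G$ and the $Y^i$,
\[
\tilde h(p\mid\hat v)=\sum_i\omega_i\one\{\hat F_{j|D}(X^i)\le p\},\qquad
\omega_i=\frac{w(Y^i)}{Nb}\bigl[G^{-1}(K\psi)(z_i)\bigr]_1 ,
\]
and $\sum_i\omega_i\theta^\top\psi(z_i)=[\theta]_1$ for every $\theta$.

Let $H_i$ be the cdf of $\hat F_{j|D}(X^i)$ given $\mathcal G$ and $Y^i$. By
\eqref{eq:rec}, the corresponding cdf of $F_{j|D}(X^i)$ is
$h(\cdot\mid\xi(Y^i))$. Take $\tau'$ from Lemma~\ref{lem:reg}, applied with
$\eta_{m-1}$ and $\beta/2$, and put
$\mathcal E_i=\mathcal E^{\tau'}_{j|D}(X^i_D)$. We claim that, for $Y^i\in B$,
\begin{equation}\label{eq:sandwich}
\sup_{p\in I_\beta}|H_i(p)-h(p\mid\xi(Y^i))|\le C\mathcal E_i .
\end{equation}
This is trivial if $\mathcal E_i\ge\beta/2$. Otherwise, regard $F_{j|D}$ and
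$\hat F_{j|D}$ as functions of coordinate $j$. Both are non-decreasing, the
first is a continuous cdf, and they differ by at most $\mathcal E_i$ wherever
$F_{j|D}\in I_{\beta/2}$. Hence
\[
\{F_{j|D}\le p-\mathcal E_i\}\subseteq\{\hat F_{j|D}\le p\}
\subseteq\{F_{j|D}\le p+\mathcal E_i\}.
\]
As $h$ is Lipschitz in $p$ on compact squares, \eqref{eq:sandwich} follows.

Let $\theta_p$ be the vector of Lemma~\ref{lem:local}(c) for
$f=h(p\mid\cdot)$. Then
\begin{align*}
\tilde h(p\mid\hat v)-h(p\mid v)
={}&\sum_i\omega_i\bigl(\one\{\hat F_{j|D}(X^i)\le p\}-H_i(p)\bigr)\\
&+\sum_i\omega_i\bigl(H_i(p)-h(p\mid\xi(Y^i))\bigr)
+\sum_i\omega_i\bigl(h(p\mid\xi(Y^i))-\theta_p^\top\psi(z_i)\bigr).
\end{align*}
We bound the supremum of each sum over $p\in I_\beta$. Parts (a) and (b) of
Lemma~\ref{lem:local} give $\sum_i\omega_i^2=\Os(1/(Nb))$. By \eqref{eq:wep},
conditionally on $\mathcal G$ and the $Y^i$, the first supremum is $\Os(b^s)$.
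By \eqref{eq:sandwich}, the induction hypothesis, (a) and (b), the second is
$\Os(\delta_{m-1})$. By (a), (b) and (c), the third is $\Os(b^s)$. The total
is $\Os(\delta_m)$.

Since $h(\cdot\mid v)$ is a cdf, passing from $\tilde h$ to $\hat h$ does not
increase the supremum error on $I_\beta$. It also bounds the error by $1$ on
the negligible event. If $\mathcal E^\tau_{j|D}(u_D)\le\beta$, then
$\hat F_{j|D}(u)\in I_\beta$ for all $u_j\in I_\tau$, and so
\[
\mathcal E^\tau_{j|D\cup k}(u_{D\cup k})\le
\sup_{p\in I_\beta}|\hat h(p\mid\hat v)-h(p\mid v)|+C\mathcal E^\tau_{j|D}(u_D).
\]
Otherwise the same inequality holds trivially with $C\ge1/\beta$. This proves
\eqref{eq:ind}.

\paragraph{Part 2: The case $s<\frac12$.}
Level $0$ is as before. Let $|D|=m\ge1$ and $\ell_l=\delta_m^{t^l}$. Then
$n\ell_l\ge n\ell_1\cdots\ell_m=\delta_m^{-2}$, a positive power of $n$. Apply
the Chernoff bound to the first-block counts of the intervals of lengths
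$\ell_l/2$ and $2\ell_l$ on either side of $u_{a_l}$. Outside a negligible
event, the window \eqref{eq:window} then contains the box around $u_D$ with
half-widths $\ell_l/2$ and lies in the box with half-widths $2\ell_l$. The
density of $U_D$ is bounded below there. By another Chernoff bound, outside a
negligible event the window contains at least $\delta_m^{-2}/C$ observations.

Given the first block and the $X^i_D$, the indicators $\one\{X^i_j\le u_j\}$
are independent. By Lemma~\ref{lem:aniso}, those in the window have means
within $C\sum_l\ell_l^{s^l}=Cm\delta_m$ of $F_{j|D}(u)$. By Hoeffding's
inequality, their average is within $\Os(\delta_m)$ of its conditional mean.
\qed

\subsection{Theorem~\ref{thm:upper}}\label{app:upper}

\paragraph{Part 1: Convergence of the pair copulas.}
We show by induction on $m$ that
\begin{equation}\label{eq:factor}
\hat c_e(\hat\xi_e(u))-c_e(\xi_e(u))=\Os(\epsilon),\qquad
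e\in E_m,\quad u\in I_{\eta_m}^d .
\end{equation}
Assume this for the lower trees. On $B=I_{\eta_{m-1}}^{A_e}$ we then have
$\hat g_e-g_e=\Os(\epsilon)$; for $m=1$ both functions equal $1$. Each factor
of $\hat g_e$ is at least $1/n$, and it falls below half its target only on a
negligible event. Hence $\hat g_e$ and $1/\hat g_e$ are $\Os(1)$ on $B$.

Take $\nu=2$, $\xi=\xi_e$, $w=T_{A_e}\hat g_e$ and $b=\epsilon^t$. By
\eqref{eq:tuning}, $nb^{2+2s}\ge1$ and
$\delta_{m-1}\le\epsilon^{1/\sigma}=b^{s/\sigma}$. So L2 holds by
Appendix~\ref{app:cdf}, and Lemma~\ref{lem:local} applies to both samples
$Z^i_{A_e}$ and $X^i_{A_e}$. At $\zeta=\hat\xi_e(u)$, the expression
\eqref{eq:cfit} equals $[G^{-1}Q]_1$, where $G$ is formed from the $Z^i$ and
\[
Q=\frac1{Nb^2}\sum_iT_{A_e}(X^i)\,(K\psi)(z(X^i)).
\]
Let $\theta$ be the vector of Lemma~\ref{lem:local}(c) for $f=c_e$. The
$Z^i_{A_e}$ are uniform, and the $X^i_{A_e}$ have density $g_ec_e(\xi_e)$.
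Applying (a) to each sample, we get
\[
Q-G\theta=\frac1{b^2}\int T_{A_e}\,(K\psi)(z)
\Bigl\{g_e\bigl(c_e(\xi_e)-\theta^\top\psi(z)\bigr)
+(g_e-\hat g_e)\,\theta^\top\psi(z)\Bigr\}\,dy+\Os(b^s).
\]
By (c) and $b^s=\epsilon$, the term in braces is
$\langle z\rangle^s\Os(\epsilon)$. The first bound of (a) now gives
$Q-G\theta=\Os(\epsilon)$. By (b), outside a negligible event,
\[
[G^{-1}Q]_1-c_e(\xi_e(u))=[G^{-1}(Q-G\theta)]_1=\Os(\epsilon).
\]
For large $n$, clipping to $[1/n,n]$ does not increase the error, and it
bounds the error by $n$ on the negligible event. This proves
\eqref{eq:factor}.

\paragraph{Part 2: Convergence of the product.}
Every cube $I_{\eta_m}^d$ with $m\le d-1$ contains $I_\eta^d$, and the true
factors are bounded there. Multiplying the $d(d-1)/2$ estimates gives
$\bc^{(n)}(u)-\bc(u)=\Os(\epsilon)$. Small values of $n$ are absorbed in the
constant. \qed

\subsection{Theorem~\ref{thm:lower}}\label{app:lower}

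We use Le Cam's bound \cite[Chapter 2]{tsybakov}. If
$\int(\bc^1-\bc^0)^2/\bc^0\le1/(2n)$, the two laws of the sample are within
$\frac12$ in total variation. Under one of them, any estimator then errs by at
least $\frac12|\bc^1(x)-\bc^0(x)|$ with probability at least $\frac14$.

\paragraph{Part 1: A submodel of every regular vine.}
Relabel the variables so that a vine cdf of level $d-1$ has chain ordering
$d,d-1,\dots,1$. For each $j\le d-1$ there is then an edge with conditioned
set $\{j+1,j\}$ and conditioning set $\{1,\dots,j-1\}$. Give it a pair copula
$c_j$, and give all other edges the independence copula. The function
$F_{j+1|1,\dots,j-1}$ is obtained from $u_{j+1}$ through edges with
conditioned sets $\{j+1,i\}$, $i<j$. These are independence edges, so it
equals $u_{j+1}$. Therefore
\begin{equation}\label{eq:chain}
\bc(u)=\prod_{j=1}^{d-1}c_j(u_{j+1},W_j),\qquad
W_1=u_1,\qquad W_{j+1}=\int_0^{u_{j+1}}c_j(p,W_j)\,dp .
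\end{equation}

Fix a smooth $\varphi$ supported in $(-1,1)$, with $|\varphi|\le1$,
$\varphi(0)=1$ and $\int\varphi=0$. Every perturbation below has height of
order $a\ell^s$ and varies on the scale $\ell$. For a small constant $a>0$,
the pair copulas thus lie in $[\frac12,\frac32]$, and they and their
$h$-functions have $s$-H\"older norm at most $2$ on $[0,1]^2$. Since
$L(\tau)\ge2/\tau$, the resulting distributions are in $\mathcal M(\V,s,L)$.

\paragraph{Part 2: The bivariate bound.}
Let $\bc^0=1$. For $\bc^1$, take
$c_1(p,v)=1+a\ell^s\varphi(\frac{p-x_2}\ell)\varphi(\frac{v-x_1}\ell)$ and all
other $c_j=1$. The gap at $x$ is $a\ell^s$, and
$\int(\bc^1-\bc^0)^2\le C\ell^{2s+2}$. Taking $\ell$ to be a small multiple of
$n^{-1/(2s+2)}$ proves the theorem for $s\ge s_d$.

\paragraph{Part 3: A cascade of perturbations.}
Let $s<1$, and let $\varepsilon>0$ be small. Put
\[
\ell_1=\varepsilon^{t^{d-1}},\qquad
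\ell_{j+1}=a\,x_{j+1}(1-x_{j+1})\,\ell_j^s,\qquad
v_1=x_1,\qquad v_j=x_j+\ell_j\quad(j\ge2).
\]
Then $\ell_j\asymp\varepsilon^{t^{d-j}}$ for $1\le j\le d-1$. Define $\bc^1$
by \eqref{eq:chain} with
\begin{align*}
c_j(p,v)&=1+a\ell_j^s\,(1-2p)\,\varphi\Bigl(\frac{v-v_j}{\ell_j}\Bigr),
\qquad j\le d-2,\\
c_{d-1}(p,v)&=1+a\ell_{d-1}^s\,\varphi\Bigl(\frac{p-x_d}{\ell_{d-1}}\Bigr)
\varphi\Bigl(\frac{v-v_{d-1}}{\ell_{d-1}}\Bigr).
\end{align*}
Define $\bc^0$ in the same way, but with $c_1=1$. Write $W_j^1$ and $W_j^0$
for the two sequences in \eqref{eq:chain}.

At $u=x$, induction gives $W_j^0=x_j$ and $W_j^1=v_j$ for $j\le d-1$, because
$\varphi(-1)=0$ and $\varphi(0)=1$. So $\bc^0(x)=1$. As
$\ell_j=o(\ell_{d-1})$ for $j\le d-2$,
\[
\bc^1(x)-\bc^0(x)=a\ell_{d-1}^s(1+o(1))\asymp\varepsilon .
\]

For $j\ge2$, neither the $j$th factor in \eqref{eq:chain} nor $W_{j+1}$ can
differ between the two models unless $W_j^0\ne W_j^1$ and one of these is
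within $\ell_j$ of $v_j$. For $j=1$ they can differ only if
$|u_1-v_1|<\ell_1$. By induction, the $j$th factors agree outside
\[
\Omega_j=\bigcap_{i\le j}\bigl\{\min(|W_i^0-v_i|,|W_i^1-v_i|)<\ell_i\bigr\}.
\]
Both $W_i^0$ and $W_i^1$ depend only on $u_1,\dots,u_i$ and have slope at
least $\frac12$ in $u_i$. So $\Omega_j$ has volume at most
$8^j\ell_1\cdots\ell_j$. The last factors also agree unless
$|u_d-x_d|<\ell_{d-1}$. It follows that
\[
\int(\bc^1-\bc^0)^2\le C\sum_{j=1}^{d-2}\ell_1\cdots\ell_j\,\ell_j^{2s}
+C\,\ell_1\cdots\ell_{d-2}\,\ell_{d-1}^{2+2s}.
\]
Since $\ell_{d-1}^2\le\ell_{d-2}^{2s}$, the last term is dominated by the term
$j=d-2$. The $j$th term has order $\varepsilon^{\gamma_j}$, where
\[
\gamma_j=t^{d-1}+\dots+t^{d-j}+2t^{d-j-1},\qquad
\gamma_{j+1}-\gamma_j=t^{d-j-2}(2-t).
\]
For $s\ge\frac12$ the smallest exponent is $\gamma_1=(2s+1)/s^{d-1}$. For
$s\le\frac12$ it is $\gamma_{d-2}=2t+t^2+\dots+t^{d-1}$. When $s\le s_d$, it
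therefore equals $1/r$. Since $\bc^0\ge2^{-d}$, Le Cam's bound applies with
$\varepsilon$ a small multiple of $n^{-r}$. \qed

\subsection{Corollary~\ref{cor:select}}\label{app:select}

For an edge $e$ of any regular vine, let $\Delta_e$ be the supremum distance
between the joint cdf of $(\xi_e(X),X_{D_e})$ and the product of the cdfs of
$\xi_e(X)$ and $X_{D_e}$. Put $\Delta_e=0$ in the first tree. Then $\bP$ is
simplified along $\V$ exactly when $\sum_e\Delta_e=0$.

On half of the sample, estimate each $F_{j|D}$ by the empirical cdf of $X_j$
among the $\lceil\sqrt n\rceil$ nearest neighbours of $x_D$, breaking ties at
random. For a bounded response this regression is $L^1$-consistent under every
distribution \cite{stone77}. Apply this at rational thresholds, and use
monotonicity and the continuity of $F_{j|D}$ in $x_j$. The resulting estimate
$\tilde\xi_e(X)$ converges in probability to $\xi_e(X)$ at an independent $X$.

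The components of $\xi_e(X)$ are uniform. Hence the cdf of
$(\tilde\xi_e(X),X_{D_e})$, given the first half, converges uniformly in
probability to that of $(\xi_e(X),X_{D_e})$. The empirical cdf on the second
half does so too, because the Glivenko--Cantelli theorem holds uniformly over
distributions. So the empirical versions $\hat\Delta_e$ are consistent. There
are finitely many vines, and therefore $\bP$ is simplified along the minimiser
of $\sum_e\hat\Delta_e$ with probability tending to one.

Let $\eta$ be the largest power of two below
$\frac12\min_j\min(\hat F_j(x_j),1-\hat F_j(x_j))$, or $\frac14$ if this
minimum is zero. With probability tending to one, the chosen pair $(\V,\eta)$
lies in a fixed finite set of pairs to which Theorem~\ref{thm:upper} applies
at $x$. The largest error over that set is $\mathcal O_p(n^{-r})$. \qed

\subsection{Theorem~\ref{thm:kl}}\label{app:kl}

Put $\lambda=\max(2t,t^{d-1})$, so that $\bar r=1/(2+\lambda)$. The
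$\delta$-entropy of a class is the logarithm of its $\delta$-covering number
in the supremum norm. An $s$-H\"older ball of radius $R$ on $[0,1]^\nu$ has
$\delta$-entropy at most $C(R/\delta)^{\nu t}$ \cite{kt}, and entropy zero if
$R\le\delta$.

\paragraph{Part 1: Entropy of the $h$-functions.}
Let $s<1$. Expand an $h$-function in the Faber--Schauder basis,
\[
h(p\mid v)=p+\sum_{i\ge0}\sum_{k=1}^{2^i}\beta_{ik}(v)\Lambda_{ik}(p),
\]
where $\Lambda_{ik}$ is the tent of height one on the $k$th dyadic interval of
length $2^{-i}$. The coefficient $\beta_{ik}(v)$ is half the difference
between the integrals of the pair copula over the two halves of this interval.
So its $s$-H\"older norm is at most $M2^{-i}$. Approximating each $\beta_{ik}$
within $\delta2^{-i(1-s)/2}$ approximates $h$ within $C\delta$. Hence the
$C\delta$-entropy of the $h$-functions is at most
\[
C\sum_{i\ge0}2^i\bigl(2^{-i(1+s)/2}/\delta\bigr)^{t}\le C'\delta^{-t}.
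\]

\paragraph{Part 2: Entropy of $\mathcal F$.}
We show that $\mathcal F$ has a $C\varepsilon$-net
$\mathcal N\subset\mathcal F$ with $\log|\mathcal N|\le C\varepsilon^{-\lambda}$.
It suffices to treat one vine. Consider two members whose marginal densities
and pair copulas are within $\varepsilon$ of each other. Covering these
components costs entropy $C\varepsilon^{-2t}$. If $s\ge1$, all the maps in
\eqref{eq:vine} and \eqref{eq:rec} are Lipschitz, and the two joint densities
are within $C\varepsilon$.

If $s<1$, put $\varepsilon_m=\varepsilon^{t^{d-1-m}}$, so that
$\varepsilon_{m-1}^s=\varepsilon_m$. Require in addition that the marginal
cdfs be within $\varepsilon_0$, and the $h$-functions of each tree $m\le d-2$
within $\varepsilon_m$. By induction from \eqref{eq:rec}, the vine cdfs of
level $m$, as functions of $x$, are then within $C\varepsilon_m$. Since
$\varepsilon_{d-2}^s=\varepsilon$, the joint densities are within
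$C\varepsilon$. The marginal cdfs are Lipschitz, so by Part 1 the additional
entropy is at most
$C(\varepsilon_0^{-1}+\varepsilon_1^{-t})=2C\varepsilon^{-t^{d-1}}$. In both
cases we form $\mathcal N$ by choosing one member of $\mathcal F$ from each
non-empty cell of the product cover.

\paragraph{Part 3: The oracle inequality.}
Take $\varepsilon=n^{-\bar r}$ and the uniform prior on $\mathcal N$. Following
\cite{yang}, let $\bar\bp^{(n)}$ be the average of the Bayesian predictive
densities after $0,1,\dots,n$ observations. By convexity and the chain rule,
for every $\mathbf f'\in\mathcal N$,
\[
\E\,\KL(\bp,\bar\bp^{(n)})\le\frac1{n+1}
\KL\Bigl(\bp^{\otimes(n+1)},\frac1{|\mathcal N|}\sum_{\mathbf g\in\mathcal N}
\mathbf g^{\otimes(n+1)}\Bigr)
\le\KL(\bp,\mathbf f')+\frac{\log|\mathcal N|}{n+1}.
\]
The last term is at most $C\varepsilon^2$. Given $\mathbf f\in\mathcal F$,
choose $\mathbf f'$ within $C\varepsilon$ of it. Both are bounded below, so
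Pinsker's inequality gives
\begin{align*}
\KL(\bp,\mathbf f')&=\KL(\bp,\mathbf f)+\KL(\mathbf f,\mathbf f')
+\int(\bp-\mathbf f)\log\frac{\mathbf f}{\mathbf f'}\\
&\le\KL(\bp,\mathbf f)+C\varepsilon^2+C\varepsilon\sqrt{\KL(\bp,\mathbf f)} .
\end{align*}
This proves (a).

\paragraph{Part 4: The lower bound.}
We use Assouad's lemma \cite[Chapter 2]{tsybakov} in the following form. Let
densities be indexed by $\theta\in\{0,1\}^J$. Suppose that they depend only on
$\theta_k$ on a set $\Omega_k$, where the $\Omega_k$ are disjoint, and do not
depend on $\theta$ elsewhere. Suppose that flipping one bit changes the
density by at least $\alpha$ in $L^1$ and by at most $1/(2n)$ in $\chi^2$
divergence. Then the maximal $L^1$ risk of any estimator is at least
$J\alpha/8$.

We take uniform marginals and the submodel \eqref{eq:chain}. First let $c_1$
carry $J\asymp\ell^{-2}$ disjoint translates of the perturbation in Part 2 of
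Appendix~\ref{app:lower}, each switched on by one bit, and let all other
$c_j=1$. Then $\alpha\asymp\ell^{s+2}$, and the divergence is at most
$C\ell^{2s+2}$. This gives the lower bound $\kappa n^{-s/(2s+2)}$, which
suffices for $s\ge1$.

Now let $s<1$. For small $\varepsilon$, choose reciprocals of integers
$\ell_1\asymp\varepsilon^{t^{d-1}}$ and
$\ell_{j+1}\in[4a\ell_j^s,8a\ell_j^s]$, so that
$\ell_{d-1}^s\asymp\varepsilon$. Put
\[
c_j(p,v)=1+a\ell_j^s(1-2p)\sin(2\pi v/\ell_j),\qquad 1\le j\le d-1,
\]
except that in $c_1$ the $k$th period of the sine is multiplied by $\theta_k$.
For small $a$ these densities lie in $\mathcal F_\V$. There are $J=1/\ell_1$
bits, and $\Omega_k$ is the slab where $u_1$ lies in the $k$th period. All the
densities are $1+\mathcal O(\varepsilon)$, so a flip has divergence at most
$C\ell_1\varepsilon^2$.

On $\Omega_k$, let $W_j^0$ and $W_j^1$ correspond to the two values of
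$\theta_k$, and put $\varrho_j=|W_j^1-W_j^0|/\ell_j$. We have
\[
W_{j+1}=u_{j+1}+a\ell_j^s\,u_{j+1}(1-u_{j+1})\sin(2\pi W_j/\ell_j),
\]
with the extra factor $\theta_k$ on the sine when $j=1$. Hence
$\varrho_j\le\frac18$ everywhere. Let $\Omega'\subset\Omega_k$ be the set where
\begin{itemize}
\item $\sin(2\pi u_1/\ell_1)\ge\frac12$ and
$u_2,\dots,u_d\in[\frac18,\frac38]$;
\item $W_j^0/\ell_j$ is within $\frac1{24}$ of an integer for $2\le j\le d-1$.
\end{itemize}
Each $W_j^0$ depends only on $u_1,\dots,u_j$ and has slope in
$[\frac12,\frac32]$ in $u_j$, and $\ell_j\to0$. So $\Omega'$ has volume at
least $\ell_1/C$.

On $\Omega'$ we have $\varrho_2\ge1/C$. For $2\le j\le d-1$, both
$W_j^0/\ell_j$ and $W_j^1/\ell_j$ lie within $\frac16$ of the same integer,
where $\cos(2\pi\,\cdot)\ge\frac12$. The two sines therefore differ by at
least $\pi\varrho_j$. By induction $\varrho_j\ge1/C$ for all these $j$, and
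the last factors in \eqref{eq:chain} differ by at least $\varepsilon/C$. All
other factors are $1+o(\varepsilon)$. Thus we may take
$\alpha=\ell_1\varepsilon/C$. Choosing $\varepsilon$ to be a small multiple of
$n^{-1/(2+t^{d-1})}$ gives a risk of at least $\varepsilon/C$. Together with
the first construction, this proves (b). \qed

\end{document}
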